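# A Short Proof of Outlier-Robust Recovery for High-dimensional Gaussian Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This study revisits Park's theorem that ℓ₁-regularized least trimmed squares (LTS) and truncated conditional variances recover the graph of a corrupted Gaussian linear structural equation model (SEM). First, it shows that the theorem is false as stated. An 18-node model meets all of its assumptions, yet the algorithm succeeds with probability at most 1/8 at every sample size. Subsequently, it proves the theorem for the algorithm with one added step, which discards the variables with small coefficients and solves the LTS problem again. The proof rests on one uniform law of large numbers for the function $\min\{x^2,1\}$. It needs no restricted strong convexity theorem, incoherence condition, or sample inverse covariance bound. It also gives a better rate: $h=\Omega(d\log p+|B|)$ retained samples suffice, where $p$ is the number of nodes, $d$ the degree of the moralized graph, and $|B|$ the largest number of bad samples at a node.

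**Keywords:** directed acyclic graph, least trimmed squares, outliers, structure learning, thresholding

## 1. Introduction

The graph of a Gaussian linear SEM is identifiable when its conditional variances are suitably ordered (Peters and Bühlmann, 2014; Ghoshal and Honorio, 2018). It can then be learned by removing one childless node at a time, using sparse regressions (Park et al., 2021).

Park (n.d.) adapts this approach to outliers that arise at one node and propagate to its descendants. Items of that paper carry the prefix P below. Its main result, Corollary P14, asserts exact recovery when LTS retains $h=\Omega((d+|B|)\log p)$ samples and each truncated variance uses $h'=\Omega(d^2\log p)$ samples.

The objective of this study is a simple proof of that result. **The literal statement cannot be proved, because it is false** (Proposition 2). Its proof infers sign recovery from an ℓ₂ error bound, which does not exclude small spurious coefficients. Hence, this study proves two corrected statements.

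- With one pruning step added, the algorithm recovers the graph exactly (Corollary 8). This holds at the claimed sample size and at the smaller size $h=\Omega(d\log p+|B|)$. Assumptions P7 and P11 on the outliers and the condition on $h'$ are not needed.
- Under a sparse eigenvalue bound, the unchanged algorithm recovers a true ordering and every true edge. All its spurious edges have small coefficients (Corollary 9).

The idea is to bound the trimmed loss from below by a capped quadratic loss, which does not involve the subset of samples that LTS selects. Every residual in the algorithm is an affine function of the data. One uniform law over an ℓ₁-ball therefore covers all nodes, all iterations, and both estimation steps.

Section 2 gives notation and earlier work, and Section 3 describes the corrupted model. Section 4 presents the algorithm, the counterexample, and the guarantees. Section 5 discusses their limits. The proofs are in the appendices.

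## 2. Preliminaries

### 2.1 Gaussian Linear Structural Equation Models

Let $G=(V,E)$ be a directed acyclic graph on $V=\{1,\dots,p\}$, $p\ge2$, with parent sets $\mathrm{Pa}(j)$ and child sets $\mathrm{Ch}(j)$. Let $d\ge1$ bound the degrees of its moralized graph. The *clean model* is

$$X_j=\sum_{k\in\mathrm{Pa}(j)}\beta_{k,j}X_k+\epsilon_j,\tag{1}$$

with nonzero weights and independent errors $\epsilon_j\sim N(0,\sigma_j^2)$. Let $\Sigma$ be its covariance matrix. Fix $K\ge1$ such that $\Sigma\succeq K^{-2}I$ and all $\sigma_j\le K$. Throughout, $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$.

A set $U\subset V$ is *ancestral* if it contains the parents of its members. A *pair* $(U,j)$ consists of an ancestral set and a node in it. For a pair, define $\theta^*$ and $s>0$ in the clean model by

$$X_j\mid X_{U\setminus j}\sim N(\langle\theta^*,X_{U\setminus j}\rangle,s^2).$$

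In the density of $X_U$, only the factors of $j$ and its children involve $x_j$. Hence $(\theta^*,s)$ depends only on $j$ and $\mathrm{Ch}(j)\cap U$, and $\theta^*$ has at most $d$ nonzero entries. If $j$ has no child in $U$, then $\mathrm{Supp}(\theta^*)=\mathrm{Pa}(j)$ and $s=\sigma_j$. In all cases $K^{-2}(1+\|\theta^*\|_2^2)\le s^2\le\sigma_j^2$, so

$$K^{-1}\le s\le K,\qquad\|\theta^*\|_1\le K^2\sqrt d.\tag{2}$$

For a fixed $\eta>0$, the truncated conditional variance is

$$v(U,j)=\mathbb E\big[(sZ)^2\,\big|\,|sZ|<\eta\big].$$

### 2.2 Existing Algorithms and Proofs

For clean data, Park et al. (2021) obtain the rate $d^2\log p$ under an irrepresentability condition. Gao et al. (2022) and Shin et al. (2026) obtain rates linear in the indegree by forward searches.

For corrupted data, the argument of Park (n.d.) appears to be the only one available. It analyzes the sparse LTS estimator of Alfons et al. (2013) through the general theorem of Yang et al. (2018). This requires a restricted eigenvalue theorem and a block decomposition to verify structural incoherence. A separate covariance result is imported for the ordering. Zuo (2025) analyzes sparse LTS by a union bound over subsets. The resulting penalty has order $\{\log(p\binom nh)/n\}^{1/2}$, which does not vanish when a fixed fraction is trimmed.

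Several ideas used here are known.

- The counterexample exploits the failure of the irrepresentable condition (Zhao and Yu, 2006; Wainwright, 2009). Thresholding is a standard remedy (Meinshausen and Yu, 2009).
- The link between trimming and the capped loss is standard; see, for example, Meng et al. (2026).
- Uniform convergence on a growing ℓ₁-ball follows Greenshtein and Ritov (2004). Contraction and interpolation along a segment are used for the lasso by van de Geer (2008).
- Lemma 11 uses a quantitative one-dimensional form of the inequality of Anderson (1955). Its second part is in the spirit of the small-ball method (Mendelson, 2015).

## 3. Corrupted Gaussian Linear SEMs

The data are independent rows $X^{(1)},\dots,X^{(n)}$. Each node $j$ has a set $\mathcal I_j$ of outlier rows. For $i\notin\mathcal I_j$, the entry $X_j^{(i)}$ follows Equation (1). For $i\in\mathcal I_j$, it is an arbitrary measurable function of its parents and of its own independent noise. The sets $\mathcal I_j$ are fixed; if they are drawn independently of the noise, condition on them. The *bad samples* are

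$$B_j=\mathcal I_j\cup\bigcup_{k\in\mathrm{Ch}(j)}\mathcal I_k,\qquad|B|=\max_j|B_j|.$$

Every row may be an outlier at some node, so no row need have the law $N(0,\Sigma)$. However, certain conditional laws survive.

**Lemma 1** *Let $U$ be ancestral and $A\subset\{k\in U:i\notin B_k\}$. The conditional law of $X_A^{(i)}$ given $X_{U\setminus A}^{(i)}$ is the same as in the clean model. In particular, it is Gaussian with covariance at least $K^{-2}I$.*

The proof is in Appendix A. For a pair $(U,j)$, define the true residuals

$$e_i=X_j^{(i)}-\langle\theta^*,X_{U\setminus j}^{(i)}\rangle.$$

By Lemma 1 with $A=\{j\}$, the $e_i$ with $i\notin B_j$ are independent $N(0,s^2)$ variables, and each is independent of $X_{U\setminus j}^{(i)}$.

## 4. Algorithm and Its Consistency

For a node $j$ and a set $S$ of predictors, ℓ₁-regularized LTS is

$$(\widehat\theta_0,\widehat\theta,\widehat H)\in\arg\min_{\theta_0,\ \mathrm{Supp}(\theta)\subset S,\ |H|=h}\ \frac1{2h}\sum_{i\in H}\big(X_j^{(i)}-\theta_0-\langle\theta,X^{(i)}\rangle\big)^2+\lambda\|\theta\|_1.\tag{3}$$

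Ties are broken arbitrarily. The guarantees below also allow the constraint $\|\theta\|_1\le\rho$ of Equation (P10), provided each $\theta^*$ is feasible, as Assumption P8 requires.

> **Algorithm 1: Pruned Robust Gaussian Linear SEM Learning**
>
> **Input:** the data and parameters $h,\lambda,\eta,\theta_{\min}$.
>
> Set $U=V$. While $|U|\ge2$, perform Steps 1–3 for each $j\in U$, and then Step 4.
>
> 1. Solve (3) with $S=U\setminus j$.
> 2. Solve (3) again with $S=\{k:|\widehat\theta_k|>\theta_{\min}/2\}$.
> 3. Regress $X_j$ on an intercept and the variables in $\mathrm{Supp}(\widehat\theta)$, by least squares on the rows $\widehat H$. Compute all $n$ residuals. Let $\widehat v(U,j)$ be the mean square of those lying in $(-\eta,\eta)$.
> 4. Remove from $U$ a node maximizing $\widehat v(U,j)$. Declare the support of its $\widehat\theta$ to be its parent set.
>
> **Output:** the graph with these parent sets.

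Without Step 2, this is the algorithm of Park (n.d.), called RGSM there.

### 4.1 Inconsistency without Pruning

**Proposition 2** *Let $p=18$ and $\sigma_k^2=k$. Consider, without outliers,*

$$X_1=\epsilon_1,\qquad X_2=\epsilon_2,\qquad X_k=X_1+(-1)^kX_2+\epsilon_k\quad(3\le k\le18).$$

*With $h=n\to\infty$, all hypotheses of Corollary P14 hold. However:*

*(a) For all $n,h,\eta,\rho$ and all nonrandom positive penalties, RGSM returns $G$ with probability at most $1/8$.*

*(b) For $h=n$ and no constraint, the success probability has upper limit at most $1/2$ as $n\to\infty$, even if the positive penalties depend on the data.*

The proof is in Appendix B. The penalty favors one sibling over two parents, so the first node removed tends to acquire a false parent.

### 4.2 Theoretical Guarantees

For any $M\ge1$, let

$$\omega(M)=\Pr\Big(\max_k\|X_k^{1:n}\|_2>M\sqrt n\Big).$$

For example, suppose that the entries are Gaussian with variances at most $M^2/4$, and that each column has average second moment at most $M^2/4$. Then Gaussian concentration gives $\omega(M)\le pe^{-n/2}$.

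The tuning condition is

$$|B|\le\frac hC,\qquad CM\sqrt{\frac{\log p}h}\le\lambda\le\frac1{C\sqrt d}.\tag{4}$$

Fix $\delta>0$. In all statements below, $C$ is a sufficiently large constant. It depends only on $\delta,K,\eta$ and the margins $\theta_{\min},\tau_{\min}$ of the assumptions. All conclusions hold on a single event $\mathcal E$ with

$$\Pr(\mathcal E)\ge1-\delta-5\omega(M).$$

Lastly, fix a family $\mathcal U$ of ancestral sets with $V\in\mathcal U$. These are the sets that the algorithm may visit.

#### 4.2.1 Sign Recovery

**Assumption 3** $n/K\le h\le n-|B|$.

**Assumption 4** For each pair with $U\in\mathcal U$, the nonzero entries of $\theta^*$ exceed $\theta_{\min}>0$ in absolute value.

The upper bound on $h$ is part of Assumption P6, and Assumption 4 is part of Assumption P8. The lower bound on $h$ covers the regime $h\ge n/2$ that Park (n.d.) specifies when discussing those assumptions. Some lower bound is necessary. If $h$ and $\lambda$ are fixed and $n\to\infty$, then some $h$ responses nearly coincide, which forces $\widehat\theta\to0$.

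**Theorem 5 (Sign Recovery)** *Suppose that (4) and Assumptions 3 and 4 hold. On $\mathcal E$, for every pair with $U\in\mathcal U$, the solutions of Steps 1 and 2 satisfy $\|\widehat\theta-\theta^*\|_2<\theta_{\min}/2$. The solution of Step 2 has $\mathrm{sign}(\widehat\theta)=\mathrm{sign}(\theta^*)$.*

The proof is in Appendix C.

#### 4.2.2 Ordering Recovery

**Assumption 6** There is $\tau_{\min}>0$ with the following property. If $U\in\mathcal U$, $|U|\ge2$, and $v(U,j)\ge\max_{\ell\in U}v(U,\ell)-\tau_{\min}$, then $j$ has no child in $U$ and $U\setminus j\in\mathcal U$.

Assumption P12 requires a gap $\tau_{\min}$ but leaves the competing node unquantified. Assumption 6 covers both natural readings.

- The last node of each initial segment of one true ordering beats all earlier nodes, as in the proof of Theorem P13. Take $\mathcal U$ to be these segments.
- In every true ordering, the last node of each initial segment beats its ancestors. Take $\mathcal U$ to be all ancestral sets. This works because a node with a child in $U$ is an ancestor of a childless node of $U$.

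**Theorem 7 (Recovery of the Ordering)** *Suppose that (4) and Assumptions 3, 4 and 6 hold. On $\mathcal E$, every pair with $U\in\mathcal U$ satisfies $|\widehat v(U,j)-v(U,j)|<\tau_{\min}/2$. Algorithm 1 visits only sets in $\mathcal U$ and always removes a childless node.*

The proof is in Appendix D. A childless node has $\mathrm{Supp}(\theta^*)=\mathrm{Pa}(j)$, so Theorems 5 and 7 give the main result.

**Corollary 8 (Consistency of Algorithm 1)** *Consider a corrupted Gaussian linear SEM satisfying Assumptions 3, 4 and 6. If*

$$\lambda=CM\sqrt{\frac{\log p}h}\qquad\text{and}\qquad h\ge C^4M^2d\log p+C|B|,$$

*then Algorithm 1 returns $G$ with probability at least $1-\delta-5\omega(M)$.*

The constants of Park (n.d., Appendices C and E) also depend on the smallest eigenvalue, the error variances, and the column norms. Under the same convention, the condition above reads $h=\Omega(d\log p+|B|)$. It is therefore implied by the sample size in Corollary P14.

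The same proof describes what remains true of the unchanged algorithm (Appendix E).

**Corollary 9** *Suppose that (4) and Assumptions 3, 4 and 6 hold and that $\mathcal E$ occurs. Suppose also that any $\lceil n/\log p\rceil$ or fewer data columns form a matrix of spectral norm at most $K\sqrt n$. Then RGSM finds a true ordering. The true edges are exactly its estimated edges whose coefficients exceed $\theta_{\min}/2$ in absolute value.*

## 5. Discussion and Future Works

After pruning, both stages of the algorithm are governed by one fact, Lemma 12: a fit of moderate ℓ₁-norm and nearly optimal trimmed loss is close to the true regression. The algorithm need not identify the bad samples, and a small constant fraction of them is allowed at every node.

The dependence of $C$ on $K$ and the margins is not optimized, and the explicit constant in Theorem P9 is not claimed. Step 2 uses a lower bound on the nonzero coefficients as a tuning parameter. As in the definition of RGSM, the LTS problems are solved globally. The proof needs less, but it does not supply a polynomial-time solver. Finding one, and determining the largest admissible ratio $|B|/n$, are left open.

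## Appendix A. Proof for Lemma 1

**Proof** Let $D$ consist of $A$ and its children in $U$. Row $i$ is not an outlier at any node of $D$. The law of $X_U^{(i)}$ is the product of the conditional laws of its nodes given their parents. The factors of nodes outside $D$ involve no coordinate in $A$.

Hence this law has the form $g(x)\,dx_A\,\nu(dx_{U\setminus A})$, where $g$ is the product of the clean Gaussian factors of $D$ and $\nu$ is σ-finite. The conditional density of $x_A$ is proportional to $g$ whatever $\nu$ is, so it agrees with the clean one. Its precision matrix is a principal submatrix of $(\Sigma_{U,U})^{-1}\preceq K^2I$. ∎

## Appendix B. Proof for Proposition 2

**Proof** Assumptions P6, P7 and P11 are trivial without outliers. Assumption P8 holds for large $h$ because the model is fixed.

A childless node $j$ of $U$ has $s^2=j$, whereas any $\ell<j$ has $s^2\le\ell$. Moreover, $v$ is strictly increasing in $s$. Indeed, its derivative with respect to $-1/(2s^2)$ is the variance of $(sZ)^2$ given $|sZ|<\eta$. This gives Assumption P12 under both readings.

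Lastly, when $h=n$, Step 3 is ordinary least squares on one of finitely many sets of columns. By the law of large numbers, $h'/n$ stays bounded away from zero with probability tending to one.

(a) The first node removed receives no children. Thus success requires that, for some $j\ge3$, problem (3) with $S=V\setminus j$ has a minimizer with support $\{1,2\}$. Call this event $A_j$.

Condition on columns $1$, $2$ and $j$. If the restricted problem with $S=\{1,2\}$ has no minimizer with two nonzero slopes, then $A_j$ is impossible. Otherwise fix one, with signs $\zeta=(\zeta_1,\zeta_2)$, subset $H$ and residuals $r$. On $A_j$ the two problems have equal optimal values, so this point also minimizes the full problem.

At least seven nodes $k\notin\{1,2,j\}$ satisfy $(-1)^k=\zeta_1\zeta_2$. For such a node and small $x>0$, add $x(-\zeta_1,-\zeta_2,\zeta_1)$ to the coefficients of $(X_1,X_2,X_k)$. The ℓ₁-norm falls by $x$, and the residuals become $r-x\zeta_1\epsilon_k$. Optimality at $x=0$ therefore requires

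$$\zeta_1\sum_{i\in H}r_i\epsilon_k^{(i)}\le-h\lambda<0.\tag{5}$$

These events are conditionally independent, and each has probability at most $1/2$. Hence $\Pr(A_j)\le2^{-7}$. Summing over the sixteen choices of $j$ gives $1/8$.

(b) Let $W$ consist of the centered columns 1 and 2. Let $r^0$ be the least squares residual of column $j$ on $W$ and an intercept. A minimizer with support $\{1,2\}$ and signs $\zeta$ has residual $r=r^0+n\lambda W(W^TW)^{-1}\zeta$.

With probability tending to one, $\|(W^TW)^{-1}W^T\epsilon_k\|_1<1$ for all $k\ge3$. Then (5) implies $\zeta_1\langle r^0,\epsilon_k\rangle<0$, which does not involve $\lambda$. A union bound over $j$ and the four sign vectors gives $16\cdot4\cdot2^{-7}=1/2$. ∎

## Appendix C. Proof for Theorem 5

From here on, $O(\cdot)$ hides constants depending only on $K$. The symbol $o(1)$ denotes a quantity bounded by a function of $(K,C)$ that tends to zero as $C\to\infty$. Both are uniform over models, sample sizes and pairs. By (2) and (4),

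$$n\ge C^4d\log p,\qquad|B|/n\le1/C,\qquad\lambda(1+\|\theta^*\|_1)=o(1).\tag{6}$$

Put $L=\log C$ and $q(x)=\min\{x^2,1\}$. For an affine function $f(x)=a_0+\langle a,x\rangle$, write $f_i=f(X^{(i)})$ and

$$N(f)=\frac{|a_0|}M+\|a\|_1,\qquad\widehat F(f)=\frac1n\sum_{i=1}^nq(f_i),\qquad F(f)=\mathbb E\widehat F(f).$$

The expectation is taken with $f$ fixed. The true residual $e$ is such a function.

Three textbook inequalities are used. Here $\xi_1,\dots,\xi_n$ are independent uniform signs.

- **Symmetrization** (van der Vaart and Wellner, 1996, Lemma 2.3.7). For independent rows, a class of $[0,1]$-valued functions $g$, and $nx^2\ge2$,
$$\Pr\Big(\sup_g\Big|\sum_i\big(g(X^{(i)})-\mathbb Eg(X^{(i)})\big)\Big|>nx\Big)\le4\Pr\Big(\sup_g\Big|\sum_i\xi_ig(X^{(i)})\Big|>\frac{nx}4\Big).$$
- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). If $g$ is 1-Lipschitz and $g(0)=0$, then $\mathbb E\sup_z|\sum_i\xi_ig(z_i)|\le2\,\mathbb E\sup_z|\sum_i\xi_iz_i|$ over any bounded set of vectors $z$.
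- **Dvoretzky–Kiefer–Wolfowitz** (Massart, 1990). The empirical distribution function of $m$ i.i.d. variables is uniformly within $x$ of the true one, except with probability at most $2\exp(-2mx^2)$.

**Lemma 10** *The event $\mathcal E$ on which the following hold has probability at least $1-5\omega(M)-o(1)$.*

*(a) Every data column has norm at most $M\sqrt n$.*

*(b) $|\widehat F(f)-F(f)|\le C^{-1/4}$ whenever $N(f)\le\sqrt C/\lambda$.*

*(c) For every pair, the empirical distribution function of $e_1,\dots,e_n$ is uniformly within $2/C$ of $\Phi(\cdot/s)$.*

*(d) For every pair, $\frac1n\sum_{i\notin B_j}e_i^2=O(1)$ and $\frac1n\sum_{i\notin B_j}(e_i^2-L^2)_+=o(1)$.*

**Proof** Part (a) fails with probability $\omega(M)$. Put $R=\sqrt C/\lambda$, and let $z$ range over the $p$ columns and the vector $(M,\dots,M)$. The function $q$ is 2-Lipschitz. For data satisfying (a), contraction and the usual bound on a maximum of sub-Gaussian variables give

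$$\mathbb E_\xi\sup_{N(f)\le R}\Big|\frac1n\sum_i\xi_iq(f_i)\Big|\le\frac{4R}n\,\mathbb E_\xi\max_z|\langle\xi,z\rangle|\le4RM\sqrt{\frac{2\log(2p+2)}n}=O(C^{-1/2}).$$

By symmetrization and Markov's inequality, (b) fails with probability at most $4\omega(M)+O(C^{-1/4})$.

Now fix a pair. Apply the Dvoretzky–Kiefer–Wolfowitz inequality with $x=1/C$ to the rows outside $B_j$, of which there are at least $n/2$. The remaining rows change the distribution function by at most $1/C$. Thus (c) fails with probability at most $2\exp(-n/C^2)$.

For (d), let $\kappa(x)=\log\mathbb E\exp\{(Z^2-x^2/K^2)_+/4\}$. This is finite, and it tends to zero as $x\to\infty$ by dominated convergence. Since $s\le K$, the exponential Markov inequality gives

$$\Pr\Big(\frac1n\sum_{i\notin B_j}(e_i^2-x^2)_+>4K^2\big(\kappa(x)+1/C\big)\Big)\le\exp(-n/C).$$

Take $x=0$ and $x=L$.

There are at most $p2^d\le p^{2d}$ choices of $(j,\mathrm{Ch}(j)\cap U)$. By (6), the total failure probability of (c) and (d) is at most $4p^{(2-C^2)d}=o(1)$. ∎

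**Lemma 11** *There is $c=c(K)>0$ such that, for every pair, every affine function $u$ of $x_{U\setminus j}$ with slope $a$, and every $t\ge t_0:=1/(2K^2)$,*

$$t^2\Big[F\Big(\frac{e-u}t\Big)-F\Big(\frac et\Big)\Big]\ge cF(u)-\frac{t^2+c}C,\qquad F(u)\ge c\,q(\|a\|_2).$$

**Proof** For $x>0$ and $y\in\mathbb R$, differentiating in $y$ and using $\sinh w\ge w$ gives

$$\Pr(|Z+y|>x)-\Pr(|Z|>x)=2\varphi(x)\int_0^{|y|}\exp(-w^2/2)\sinh(wx)\,dw\ge\tfrac23x\varphi(x)q(y).\tag{7}$$

Set $y=-z/s$, multiply by $2s^2x$, and integrate over $0<x<t/s$. By (2), for every real $z$,

$$\mathbb E\min\{(sZ-z)^2,t^2\}-\mathbb E\min\{(sZ)^2,t^2\}\ge\tfrac43\min\{z^2,s^2\}\int_0^{t_0/K}x^2\varphi(x)\,dx\ge c\,q(z).$$

For $i\notin B_j$, apply this conditionally on $u_i$, which is independent of $e_i$. Each remaining row contributes at least $-t^2\ge c\,\mathbb Eq(u_i)-t^2-c$. Averaging over the rows proves the first inequality.

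For the second, assume $a\ne0$ and let $A_i=\{k\in U:i\notin B_k\}$. By Lemma 1, given the coordinates in $U\setminus A_i$, the variable $u_i$ is Gaussian with standard deviation at least $\|a_{A_i}\|_2/K$. By (7), removing its mean cannot increase the expectation of $q$. Since $q(xy)\ge q(x)q(y)$,

$$\mathbb Eq(u_i)\ge\mathbb Eq(Z/K)\;q(\|a\|_2)\;\frac{\|a_{A_i}\|_2^2}{\|a\|_2^2}.$$

Each node of $U$ lies in $A_i$ for at least $n-|B|\ge n/2$ rows. Hence the last factor averages to at least $1/2$. Decreasing $c$ if necessary completes the proof. ∎

Assume from now on that $\mathcal E$ occurs, and fix a pair. Let $H^*$ index the $h$ smallest values of $|e_i|$, and put $T=\frac1n\sum_{i\in H^*}e_i^2$. At least $h$ rows lie outside $B_j$, so Lemma 10(d) gives

$$T=O(1),\qquad\frac1n\sum_{i\in H^*}(e_i^2-L^2)_+=o(1).\tag{8}$$

**Lemma 12** *Let $|H|=h$ and $r(x)=x_j-\theta_0-\langle\theta,x_{U\setminus j}\rangle$, where $\theta_0$ makes $\sum_{i\in H}r_i=0$. Both $H$ and $\theta$ may depend on the data. If*

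$$\|\theta\|_1=O(1/\lambda)\qquad\text{and}\qquad\frac1n\sum_{i\in H}r_i^2\le T+o(1),\tag{9}$$

*then $\|\theta-\theta^*\|_2=o(1)$ and $\widehat F(e-r)=o(1)$.*

**Proof** Let $m=\max_{i\in H^*}|e_i|$ and $t=\min\{m,L\}$. By Lemma 10(c), $1/K\le h/n\le Km+4/C$. Hence $t_0\le t\le L$ for large $C$.

Capping each square at $t^2$ gives

$$t^2\widehat F(r/t)\le\frac1n\sum_{i\in H}r_i^2+\Big(1-\frac hn\Big)t^2.$$

For $e$, all rows outside $H^*$ reach the cap, and a row in $H^*$ can exceed it only if $t=L$. Thus

$$t^2\widehat F(e/t)=T-\frac1n\sum_{i\in H^*}(e_i^2-L^2)_++\Big(1-\frac hn\Big)t^2.$$

Subtracting and using (8) and (9),

$$t^2\big[\widehat F(r/t)-\widehat F(e/t)\big]\le o(1).$$

By Lemma 10(a) and the Cauchy–Schwarz inequality, $|\theta_0|\le\sqrt K M(1+\|\theta\|_1)$. So $r/t$, $e/t$ and $u=e-r$ all have $N(\cdot)=O(1/\lambda)$, and Lemma 10(b) applies to them for large $C$. The first inequality of Lemma 11 now yields

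$$cF(u)\le o(1)+2L^2C^{-1/4}+(L^2+c)/C=o(1).$$

Lemma 10(b) gives $\widehat F(u)=o(1)$. The slope of $u$ is $\theta-\theta^*$, so the second inequality of Lemma 11 gives $\|\theta-\theta^*\|_2=o(1)$. ∎

**Proof of Theorem 5** Consider (3) with $\mathrm{Supp}(\theta^*)\subset S\subset U\setminus j$, and let $r$ be the residual of a solution. It sums to zero on $\widehat H$ because the intercept is not penalized. Comparison with the feasible point $(0,\theta^*,H^*)$ gives

$$\frac1n\sum_{i\in\widehat H}r_i^2+\frac{2h}n\lambda\|\widehat\theta\|_1\le T+2\lambda\|\theta^*\|_1=T+o(1).$$

Since $T=O(1)$ and $h\ge n/K$, both conditions in (9) hold. Hence $\|\widehat\theta-\theta^*\|_2=o(1)$, which is below $\theta_{\min}/2$ for large $C$.

Applied to Step 1, this shows that Step 2 uses exactly $S=\mathrm{Supp}(\theta^*)$. Applied to Step 2, it shows that every coefficient in $S$ has the correct sign. ∎

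## Appendix D. Proof for Theorem 7

**Proof** Let $(\widehat\theta,\widehat H)$ be the solution passed to Step 3. By Appendix C, it satisfies (9), and its support $Q$ has $|Q|\le d\le\lambda^{-2}$. Let $\widehat\alpha$ be the least squares slope in Step 3, and set

$$\bar\theta=\widehat\theta+\frac{\widehat\alpha-\widehat\theta}{\max\{1,\|\widehat\alpha-\widehat\theta\|_2\}}.$$

Then $\|\bar\theta\|_1\le\|\widehat\theta\|_1+\sqrt{|Q|}=O(1/\lambda)$. The residual sum of squares on $\widehat H$, with optimal intercept, is convex in the slope. It is therefore no larger at $\bar\theta$ than at $\widehat\theta$.

Lemma 12 thus applies to both points, and $\|\bar\theta-\widehat\theta\|_2=o(1)$. For large $C$ this forces $\bar\theta=\widehat\alpha$. Consequently, the residual $r$ of Step 3 satisfies $\widehat F(e-r)\le\gamma^3$ for some $0<\gamma=o(1)$.

It follows that $|r_i-e_i|\le\gamma$ for all but $\gamma n$ rows. By Lemma 10(c), the empirical distribution function of the $r_i$ is uniformly within $2/C+\gamma+K\gamma=o(1)$ of $\Phi(\cdot/s)$.

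The functions $x^2\mathbf 1\{|x|<\eta\}$ and $\mathbf 1\{|x|<\eta\}$ have total variations $4\eta^2$ and $2$. Integration by parts shows that their averages over the $r_i$ differ from their $N(0,s^2)$ expectations by $\eta^2o(1)$ and $o(1)$. The second expectation is at least $\Pr(|Z|<\eta/K)>0$. Taking the ratio gives $|\widehat v(U,j)-v(U,j)|<\tau_{\min}/2$ for large $C$.

Hence, if $U\in\mathcal U$, the node removed has $v(U,j)\ge\max_\ell v(U,\ell)-\tau_{\min}$. By Assumption 6, it is childless and $U\setminus j\in\mathcal U$. Induction from $U=V$ completes the proof. ∎

## Appendix E. Proof for Corollary 9

**Proof** Appendix D uses Step 2 only to obtain $|Q|=O(\lambda^{-2})$. It suffices to prove this bound for the support $Q$ of the Step 1 solution, whose residual is denoted by $r$.

Shrinking a nonzero coefficient cannot lower the objective. Hence $|\sum_{i\in\widehat H}X_k^{(i)}r_i|\ge h\lambda$ for each $k\in Q$. Choose $Q'\subset Q$ of size $\min\{|Q|,\lceil n/\log p\rceil\}$. The spectral norm bound, (8) and (9) give

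$$|Q'|h^2\lambda^2\le K^2n\sum_{i\in\widehat H}r_i^2=O(n^2).$$

Thus $|Q'|=O(\lambda^{-2})=O(C^{-2}n/\log p)$, which forces $Q'=Q$ for large $C$. The ordering is therefore correct. The claim about the edges follows from the Step 1 bound in Theorem 5. ∎
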